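# A Direct Proof of the Lyapunov Theorem for Natural Hidden Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Convex-Concave games are zero-sum games whose payoff is convex-concave in the outputs of two models, though not in their parameters. Mladenovic, Sakos, Gidel and Piliouras (2022) proved that the squared distance from the outputs to an equilibrium is a Lyapunov function for the Natural Hidden Gradient flow. It decreases strictly for strictly convex-concave payoffs and exponentially for strongly convex-concave ones. We derive all three conclusions from one chain of equalities and inequalities, with no auxiliary lemma. Besides the chain rule, the proof uses the defining equation $AA^\dagger A=A$ of the pseudo-inverse and the tangent inequality for a single convex function. It also extends to some models with rank-deficient Jacobians, such as softmax.

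## 1 Introduction

In Generative Adversarial Networks and related applications, two models are trained against each other. The payoff is often convex-concave in what the models output, but the players control only the parameters. Mladenovic et al. (2022) introduced the *Natural Hidden Gradient (NHG)* flow to exploit this structure. Each player's gradient is preconditioned by the pseudo-inverse of a Gram matrix. Their main result, Theorem 2 of that paper, gives a Lyapunov function for this flow from every initialization.

The original proof and the shorter one of Sakos et al. (2023) both rest on the identity
$$J(J^\top J)^\dagger J^\top=I, \tag{1}$$
where $J$ is the Jacobian of the outputs. They derive it from a singular value decomposition and from rules for pseudo-inverses of products, respectively.

**Our contributions.** We prove the full theorem without deriving (1). The derivative of the Lyapunov function involves only two vectors in the output space. Once both are written as images under $J$, the pseudo-inverse cancels by its definition. What remains is a directional derivative of one convex function, which handles both players and all three convexity regimes together. The complete proof is in §4.2. In §5 we show that it survives in settings where (1) is false.

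## 2 Related Work

Hidden Convex-Concave games were introduced by Flokas et al. (2021) and Gidel et al. (2021). Discrete-time methods for games with hidden structure are studied by Sakos et al. (2023), D'Orazio et al. (2025), and Patel & Vlatakis-Gkaragkounis (2025). Chen (2023) analyzes the corresponding flow for least-squares minimization through an explicit formula for $J^\dagger$.

The closest work, and the simplest earlier proof we know, is Sakos et al. (2023, §3.1, Lemma 1 and Proposition 1). It treats hidden monotone games with any number of players. For the theorem considered here, the arguments compare as follows.

| | Removing the pseudo-inverse | Bounding the derivative |
|---|---|---|
| Mladenovic et al. | A biorthogonality lemma proved by singular value decomposition, applied inside coordinate sums | One convexity inequality per player, and strong monotonicity for the rate |
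| Sakos et al. | The rules $(J^\top J)^\dagger=J^\dagger (J^\dagger)^\top$ and $JJ^\dagger=I$ | Monotonicity of the saddle operator, and passage from the Stampacchia to the Minty variational inequality |
| This paper | The defining equation $AA^\dagger A=A$ | One tangent inequality |

The proof of Sakos et al. is already short. Our simplification lies in dispensing with the supporting facts it calls on.

The devices we use are not new. The cancellation is standard in the theory of generalized inverses (see Rao, 1962). Van Oostrum et al. (2022, Lemma 1) use it to show that the natural gradient induces a projected gradient on the outputs. Our convex function is, up to sign, that of Nikaidô & Isoda (1955). Squared distance as a Lyapunov function for saddle flows goes back to Arrow et al. (1958). Our contribution is to combine these into a direct proof.

## 3 Preliminaries

Let $F_\theta$ and $G_\phi$ be real-valued models, differentiable in $\theta\in\mathbb R^M$ and $\phi\in\mathbb R^N$. Given datapoints $x_1,\dots,x_m$ and $x'_1,\dots,x'_n$, define the normalized outputs
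$$f(\theta):=\tfrac1{\sqrt m}\big(F_\theta(x_i)\big)_{i\in[m]},\qquad g(\phi):=\tfrac1{\sqrt n}\big(G_\phi(x'_j)\big)_{j\in[n]}.$$
The Euclidean norm in these coordinates is the empirical $L^2$ norm used by Mladenovic et al. Let $\mathbb F\subseteq\mathbb R^m$ and $\mathbb G\subseteq\mathbb R^n$ be convex sets containing the images of $f$ and $g$.

**Definition 1** (Hidden Convex-Concave game). *The game $\min_\theta\max_\phi\Psi(\theta,\phi)$ is Hidden Convex-Concave (HCC) if*
$$\Psi(\theta,\phi)=L(f(\theta),g(\phi)),$$
*where $L$ is convex-concave on $\mathbb F\times\mathbb G$ and differentiable at every point $(f(\theta),g(\phi))$.*

We call $L$ *strictly*, or *$\mu$-strongly*, convex-concave if all the functions $L(\cdot,g)$ and $-L(f,\cdot)$ are strictly, or $\mu$-strongly, convex. A payoff that is $\mu$-strongly convex-concave in the unnormalized outputs is also so in the normalized ones, so both conventions are covered.

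**Example 1** (Finite sums). *The finite-sum games of Mladenovic et al. have payoff $\Psi=\frac1{mn}\sum_{i,j}L_{i,j}(F_\theta(x_i),G_\phi(x'_j))$. They correspond to $L(f,g)=\frac1{mn}\sum_{i,j}L_{i,j}(\sqrt m f_i,\sqrt n g_j)$.*

**Assumption 1.** *The hidden game has a Nash equilibrium $z^*=(f^*,g^*)\in\mathbb F\times\mathbb G$, that is,*
$$L(f^*,g)\le L(f^*,g^*)\le L(f,g^*)\qquad\text{for all }(f,g)\in\mathbb F\times\mathbb G.$$

We fix one such equilibrium and write $F^*(x_i)=\sqrt m f_i^*$ and $G^*(x'_j)=\sqrt n g_j^*$. It need not be realized by any parameters.

### 3.1 The Natural Hidden Gradient flow

Consider the Gram matrices
$$A_\theta:=\frac1m\sum_{i=1}^m\nabla_\theta F_\theta(x_i)\nabla_\theta F_\theta(x_i)^\top,\qquad B_\phi:=\frac1n\sum_{j=1}^n\nabla_\phi G_\phi(x'_j)\nabla_\phi G_\phi(x'_j)^\top .$$
The NHG flow is
$$\dot\theta=-A_\theta^\dagger\nabla_\theta\Psi(\theta,\phi),\qquad \dot\phi=B_\phi^\dagger\nabla_\phi\Psi(\theta,\phi). \tag{D}$$
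A *trajectory* is any differentiable solution of (D) on an interval $[0,T)$, where $0<T\le\infty$.

We write $z:=(f(\theta),g(\phi))$, let $J$ be the Jacobian of $(\theta,\phi)\mapsto z$, and set
$$C:=J^\top J=\operatorname{diag}(A_\theta,B_\phi),\qquad P:=\operatorname{diag}(A_\theta^\dagger,B_\phi^\dagger).$$
The first of the four equations defining the pseudo-inverse (Penrose, 1955) is $AA^\dagger A=A$. In block form it reads
$$CPC=C. \tag{2}$$

## 4 Convergence of the Natural Hidden Gradient Flow

The candidate Lyapunov function is
$$V:=\tfrac12\|z-z^*\|^2=\frac1{2m}\sum_{i=1}^m\big(F_\theta(x_i)-F^*(x_i)\big)^2+\frac1{2n}\sum_{j=1}^n\big(G_\phi(x'_j)-G^*(x'_j)\big)^2 .$$

### 4.1 Warm-up: one datapoint

To see the idea, take $m=n=1$ and $a:=\nabla f(\theta)\ne0$. Both $\nabla_\theta V$ and $\nabla_\theta\Psi$ are multiples of $a$, so they lie in the range of $A_\theta=aa^\top$. Write them as $-A_\theta v$ and $A_\theta w$. The first player's contribution to $\dot V$ is then
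$$v^\top A_\theta A_\theta^\dagger A_\theta w=v^\top A_\theta w .$$
The pseudo-inverse disappears without being computed. The same happens for any number of datapoints.

### 4.2 The general case

We keep the rank assumption of Mladenovic et al.

**Assumption 2.** *At all parameters, each of the families $(\nabla_\theta F_\theta(x_i))_{i\in[m]}$ and $(\nabla_\phi G_\phi(x'_j))_{j\in[n]}$ is linearly independent. Equivalently, $J$ is surjective.*

**Theorem 1** (Mladenovic et al., 2022, Theorem 2). *Consider an HCC game satisfying Assumptions 1 and 2. Then $V\ge0$, with equality exactly when $z=z^*$, and along every trajectory of* (D):

1. *$V$ is non-increasing.*
2. *If $L$ is strictly convex-concave, then $\dot V<0$ whenever $z\ne z^*$.*
3. *If $L$ is $\mu$-strongly convex-concave, then $V(t)\le V(0)e^{-\mu t}$.*

*Proof.* The sign and zeros of $V$ are clear from its definition. Fix a time, let $z=(f,g)$ be the current outputs, and define the convex function
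$$H(f',g'):=L(f',g)-L(f,g')\qquad\text{on }\mathbb F\times\mathbb G .$$
Then $H(z)=0$, and $H(z^*)\le0$ by Assumption 1. By the chain rule, (D) reads $(\dot\theta,\dot\phi)=-PJ^\top\nabla H(z)$. By Assumption 2, there are vectors $v,w$ with $Jv=z^*-z$ and $Jw=\nabla H(z)$. Using (2) and then the tangent inequality for $H$, we get
$$
\begin{aligned}
\dot V&=(z^*-z)^\top JPJ^\top\nabla H(z)=v^\top CPC\,w=v^\top Cw\\
&=(z^*-z)^\top\nabla H(z)\;\le\;H(z^*)-H(z)\;\le\;0 .
\end{aligned}\tag{3}
$$
This proves part 1. In part 2, $H$ is strictly convex, so the tangent inequality is strict when $z\ne z^*$. In part 3, $H$ is $\mu$-strongly convex, so the tangent inequality has slack at least $\frac\mu2\|z^*-z\|^2=\mu V$. Hence $\dot V\le-\mu V$, and $e^{\mu t}V(t)$ is non-increasing. $\square$

**On the statement.** Three points of the original wording need care.

- *The rate.* Part 3 is printed there as an equality, while its proof concludes with the inequality above. The equality is false: $f=\theta$, $g=\phi$ and $L=\frac\mu2(f^2-g^2)$ give $V(t)=V(0)e^{-2\mu t}$.
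- *The solution.* Being at a game solution means that the outputs equal the equilibrium used to define $V$. If there are other equilibria, as for $L\equiv0$, then $V$ is positive at them.
- *The time interval.* The conclusions hold as long as the trajectory exists, and the assumptions do not force $T=\infty$. For example, take $\mathbb F=\mathbb G=\mathbb R$, $f=e^\theta$, $g=\phi$ and $L=\frac12(f+1)^2-\frac12g^2$. From $\theta(0)=0$ we get $e^{\theta(t)}=2e^{-t}-1$, so the trajectory ends at time $\log 2$.

Inequality (3) also yields convergence in the strict case, by a standard compactness argument given in §A.1.

**Corollary 1.** *In part 2 of Theorem 1, suppose that $\mathbb F\times\mathbb G$ is closed, that $L$ is continuous on it, and that $T=\infty$. Then $z(t)\to z^*$, and every limit point of $(\theta(t),\phi(t))$ is a Nash equilibrium, hence a stationary point, of $\Psi$.*

## 5 Rank-Deficient Models

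Identity (1) forces $J$ to be surjective. The chain (3) needs less: it suffices that the outputs can move in the direction of the equilibrium.

**Proposition 1.** *Theorem 1 and Corollary 1 hold without Assumption 2 along any trajectory that satisfies*
$$z^*-z\in\operatorname{range}J\qquad\text{at all times}. \tag{4}$$
*They also remain true if $A_\theta^\dagger$ and $B_\phi^\dagger$ in* (D) *are replaced by any matrices for which* (2) *holds.*

Only the choice of $w$ changes; see §A.2. The proposition can also be deduced from the projection formula of van Oostrum et al. (2022, Theorem 1). Since $J$ is block diagonal, (4) can be checked one player at a time.

**Example 2** (Softmax). *Let the outputs $(F_\theta(x_i))_i$ be $p=\operatorname{softmax}(\theta)$, and let $\sqrt m\,\mathbb F$ be the probability simplex. The output gradients sum to zero, so Assumption 2 and* (1) *fail everywhere. The Jacobian $\operatorname{diag}(p)-pp^\top$ is symmetric, and its kernel is spanned by the all-ones vector. Its range therefore consists of all vectors with zero sum, including $f^*-f$. Thus* (4) *holds for this player.*

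**Example 3** (Affine models). *Let $f(\theta)=U\theta+b$, and let $\mathbb F$ be its image. Then $f^*-f\in\operatorname{range}U$, even with fewer parameters than datapoints.*

## 6 Discussion

In the proof of Theorem 1, each hypothesis has one role. The rank assumption supplies $v$ and $w$, the pseudo-inverse supplies (2), convex-concavity supplies the tangent inequality, and the equilibrium supplies $H(z^*)\le0$.

Mladenovic et al. leave open what happens without overparametrization. Proposition 1 covers the trajectories satisfying (4). It does not address general nonlinear underparametrized models, where that condition can fail.

## A Omitted Proofs

Theorem 1 does not depend on this appendix.

### A.1 Omitted proof of Section 4

*Proof of Corollary 1.* Let $\Delta(f,g):=L(f,g^*)-L(f^*,g)$. This function is continuous, strictly convex and nonnegative on $\mathbb F\times\mathbb G$. It vanishes at $z^*$, so it is positive everywhere else. By (3),
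$$\dot V\le H(z^*)=-\Delta(z).$$

Suppose that $V(t)$ decreases to some $c>0$. Then $z(t)$ stays in the compact set
$$\{y\in\mathbb F\times\mathbb G:\ c\le\tfrac12\|y-z^*\|^2\le V(0)\},$$
on which $\Delta\ge\delta$ for some $\delta>0$. Thus $V(t)\le V(0)-\delta t$ for all $t\geq 0$, which contradicts $V\ge0$. Hence $z(t)\to z^*$.

By continuity, any limit point $(\bar\theta,\bar\phi)$ has outputs $z^*$. Assumption 1 then gives
$$\Psi(\bar\theta,\phi)\le\Psi(\bar\theta,\bar\phi)\le\Psi(\theta,\bar\phi)\qquad\text{for all }\theta,\phi.$$
The parameters are unconstrained, so both partial gradients of $\Psi$ vanish there. $\square$

### A.2 Omitted proof of Section 5

*Proof of Proposition 1.* Condition (4) provides $v$ with $Jv=z^*-z$. Choose $w$ so that $Jw$ is the orthogonal projection of $\nabla H(z)$ onto the range of $J$. Then $J^\top\nabla H(z)=Cw$, and by (2),
$$\dot V=v^\top CPC\,w=v^\top Cw=v^\top J^\top\nabla H(z)=(z^*-z)^\top\nabla H(z).$$
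The remaining steps of Theorem 1 and Corollary 1 use neither the rank of $J$ nor any property of $P$. $\square$
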